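# A SHORT PROOF OF THE GENERALIZATION BOUND FOR REGULARIZATION LEARNING

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularization learning minimizes the risk computed from a Parzen estimate of the unknown density. Akaho bounded the mean square of its generalization error by $Dn^{-2s/(2s+p)}$, for $n$ samples from a $p$-dimensional density with $s$ derivatives. His smoothing parameter depends on both the location and the samples, and his proof imports a theorem of Nadaraya to handle it. We give a self-contained proof in which one application of Hölder's inequality, along the smoothing parameter, replaces that theorem. The estimator, the class of losses and the locally optimal constant are retained. One auxiliary sequence in the estimator must not vanish too quickly, and an example shows that the bound is false without such a condition.

## 1 Introduction

Adding noise to training samples is an old way to improve the generalization of a neural network. It amounts to training on a kernel estimate of the density [2][6]. In this paper we give a short proof of the error bound stated for this method in [2].

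Let $Z_1,\ldots,Z_n$ be independent samples from a density $P$ on $\mathbb R^p$ that vanishes outside a bounded measurable set $X$. For a loss $Q(z,\alpha)$ and a density estimate $\hat P$, put

$$I(\alpha)=\int_X Q(z,\alpha)P(z)\,dz,\qquad \hat I(\alpha)=\int_X Q(z,\alpha)\hat P(z)\,dz .$$

Let $\alpha_0$ minimize $I$, and let $\hat\alpha_0$ be a measurable minimizer of $\hat I$. The *generalization error* is $\Delta=I(\hat\alpha_0)-I(\alpha_0)$.

As in [2], the Cauchy–Schwarz inequality reduces a bound on $\Delta$ to a bound on $\int_X(\hat P-P)^2$. For a smoothing parameter fixed in advance, the latter is classical, by Taylor expansion or by Fourier transform [5][10]. That calculation does not cover the estimator of [2], whose parameter is chosen at each point from the very samples being smoothed. The following tools are available for such parameters.

1. The plug-in theorems of Woodroofe [11] and Nadaraya [9] give the mean square error at one point. The proof in [2] quotes Nadaraya's theorem and integrates it over $X$. This step needs a dominating function, which is not supplied.
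2. Krieger and Pickands [7] and Abramson [1] use weak convergence of the error as a process in the parameter. Passing to integrated second moments again needs further bounds.
3. Einmahl and Mason [4] use empirical process theory to obtain bounds uniform in the location and the parameter. These carry a logarithmic factor.

We need none of them. We write the effect of a random parameter as the integral of a derivative over a random interval, and separate the derivative from the interval by Hölder's inequality. This is inequality (10). It gives the pointwise limit and the dominating function together, regardless of how the parameter and the estimate depend on each other.

Differentiation with respect to the parameter is not our idea: the resulting kernel $K^*$ already appears in Nadaraya's hypotheses as quoted in [2]. The bias and variance computations are also standard, and we include them for completeness.

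Section 2 defines the estimator and section 3 states the theorem. Appendices A and B contain the whole proof. Appendix C gives the counterexample, which the proof does not use.

## 2 Nonparametric density approximation

### 2.1 Parzen method

As in section 2.2 of [2], differentiability means continuous differentiability: $\partial_i^jP$ exists and is continuous on $\mathbb R^p$ for $1\le i\le p$ and $0\le j\le s$. These functions have compact support, so they are bounded.

Let $K$ be a kernel on $\mathbb R$ with $\int(1+|x|^s)|K|<\infty$ and

$$\int K=1,\qquad \int x^jK=0\quad(0<j<s),\qquad \mu=\frac1{s!}\int(-x)^sK\ne0 .$$

We write

$$\mathbf K(u)=\prod_{i=1}^pK(u_i),\qquad K^*(u)=p\,\mathbf K(u)+u\cdot\nabla\mathbf K(u),$$

$$\kappa=\int\mathbf K^2,\qquad g=\sum_{i=1}^p\partial_i^sP,\qquad \gamma=\frac1{2s+p}.$$

We assume that $K,K',\ldots,K^{(s)}$ and $K^*$ are bounded, and that $K^{(s)}$ and $K^*$ are integrable. All of this follows from the kernel conditions in appendix A of [2].

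For a function $L$ on $\mathbb R^p$ and $a>0$, put

$$S_L(z,a)=\frac{a^p}{n}\sum_{j=1}^nL(a(z-Z_j)).$$

The Parzen estimate with parameter $a$ is $f_n(z,a)=S_{\mathbf K}(z,a)$.

### 2.2 Choice of the parameter

For $A,B>0$, differentiation gives

$$\min_{t>0}\,(At^p+Bt^{-2s})=(2s+p)\Big(\frac A{2s}\Big)^{2s\gamma}\Big(\frac Bp\Big)^{p\gamma}. \tag{1}$$

The minimizer is $t=(2sB/(pA))^\gamma$, and there the second term makes up the fraction $p\gamma$ of the sum.

The rule of [2] inserts preliminary estimates of $P$ and $g$ into this minimizer. Take sequences $\tau_{n,0}=O(n^\gamma)$ and $\tau_{n,i}=O(n^{\gamma^2})$, $1\le i\le p$, all tending to infinity, and numbers $b_n>0$. Define

$$P_n(z)=f_n(z,\tau_{n,0}),\qquad g_n(z)=\sum_{i=1}^p\partial_i^sf_n(z,\tau_{n,i}),$$

$$\hat c_n(z)=\left(\frac{2s\mu^2}{p\kappa}\,\frac{g_n(z)^2+b_n}{|P_n(z)|+b_n}\right)^{\gamma}, \tag{2}$$

$$\hat P(z)=f_n\big(z,\hat c_n(z)n^\gamma\big). \tag{3}$$

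This is the estimator given by (21) and (22) of [2].

## 3 Estimation of generalization capability

The size of the class of losses is measured by

$$\overline D_1=\sup_\alpha\int_XQ(z,\alpha)^2\,dz ,$$

which we take to be finite and nonzero. The difficulty of the problem is measured by $D_2=D_2(0)$, where

$$D_2(b)=4(2s+p)\int_X\Big(\frac{\kappa(P+b)}{2s}\Big)^{2s\gamma}\Big(\frac{\mu^2(g^2+b)}{p}\Big)^{p\gamma}dz .$$

**Theorem 1** *Under the assumptions of section 2, if $b_n\to0$ slowly enough, then for large $n$*

$$\mathrm E[I(\hat\alpha_0)-I(\alpha_0)]^2<\overline D_1D_2\,n^{-2s/(2s+p)}. \tag{4}$$

*Precisely, there are $b_*>0$ and positive numbers $\varepsilon_n\to0$, depending on the problem, such that (4) holds for large $n$ whenever $\varepsilon_n\le b_n\le b_*$. If $b_n$ is any constant $b>0$, then (4) holds for large $n$ with $D_2(b)$ in place of $D_2$.*

**Remark.** This is theorem 1 of [2] with two corrections.

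- Formula (32) of [2] for $D_2$ omits the factor $|\int x^sK|^{2p\gamma}$, which follows from (16) and (18) of that paper. We have restored it. For the standard normal kernel it equals 1.
- In [2], any $b_n\to0$ with $nb_n$ bounded below is allowed. Appendix C shows that for $b_n=1/n$ the bound can fail with every constant, so some restriction is unavoidable.

## 4 Concluding remarks

The proof uses only two properties of the random parameter: it converges in probability, and it and its reciprocal have bounded moments. Lemma 1 therefore applies to other selection rules as well.

If only the order of the error is wanted, the argument is shorter still. The remark after lemma 1 gives that order for every $n$ and for every rule confined between two constant multiples of $n^\gamma$.

## Appendix A  Random parameter in Parzen method

We write $\|Y\|_q=(\mathrm E|Y|^q)^{1/q}$. Constants $C$ do not depend on $n,z,a,t$. Convergence holds *boundedly* if it holds at each $z\in X$ and the converging quantities are bounded by such a constant.

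We first record three standard facts for a nonrandom parameter.

*Moments.* For independent centered variables $Y_j$ with $|Y_j|\le M$ and $\sum\mathrm EY_j^2\le v$, Bernstein's inequality [3] states that $\Pr(|\sum Y_j|>x)\le2\exp(-x^2/(2v+2Mx/3))$. Integration gives $\|\sum Y_j\|_q\le C_q(\sqrt v+M)$. If $L$ is bounded and integrable, we can take $M$ and $v$ equal to $Ca^p/n$ for the centered summands of $S_L$. Hence, for each $1\le q<\infty$,

$$\|S_L(z,a)-\mathrm ES_L(z,a)\|_q\le C\big(\sqrt{a^p/n}+a^p/n\big). \tag{5}$$

*Bias.* We have $\mathrm Ef_n(z,a)=\int\mathbf K(u)P(z-u/a)\,du$. Move from $z$ to $z-u/a$ one coordinate at a time, and expand the $i$-th increment of $P$ by Taylor's formula in $u_i$. The terms of degrees $1,\ldots,s-1$ have coefficients free of $u_i$, so they integrate to zero. With $y_i$ an intermediate point of the $i$-th move, what remains is

$$\beta(z,a):=a^s\big(\mathrm Ef_n(z,a)-P(z)\big)=\sum_i\int\mathbf K(u)\frac{(-u_i)^s}{s!}\,\partial_i^sP(y_i)\,du . \tag{6}$$

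Thus $|\beta|\le C$, and $\beta(z,a)\to\mu g(z)$ as $a\to\infty$ by dominated convergence.

*Variance.* Put $\xi_n(z,t)=n^{s\gamma}(f_n(z,a)-\mathrm Ef_n(z,a))$ with $a=tn^\gamma$. Then

$$\mathrm E\,\xi_n(z,t)^2=t^p\int\mathbf K(u)^2P(z-u/a)\,du-n^{-p\gamma}(\mathrm Ef_n(z,a))^2\ \longrightarrow\ \kappa P(z)t^p, \tag{7}$$

and the left side is at most $Ct^p$.

**Lemma 1** *Let $\hat c_n(z)$ be any positive measurable function of $z$ and the samples, with every moment of $\hat c_n$ and of $1/\hat c_n$ bounded in $n$ and $z$. Suppose that $\hat c_n(z)\to c(z)$ in probability for each $z\in X$, where $c$ is nonrandom and lies between two positive constants. Define $\hat P$ by (3), and put $e_n=n^{s\gamma}(\hat P-P)$. Then*

$$\big\|e_n(z)-\xi_n(z,c(z))-\mu g(z)c(z)^{-s}\big\|_2\to0\quad\text{boundedly}, \tag{8}$$

*and consequently*

$$\mathrm E\int_Xe_n^2\,dz\to\int_X\big(\kappa Pc^p+\mu^2g^2c^{-2s}\big)\,dz . \tag{9}$$

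**Proof of lemma 1** We suppress $z$. By definition,

$$e_n=\xi_n(\hat c_n)+\hat c_n^{-s}\beta(\hat c_nn^\gamma).$$

The last term is bounded in $L^4$ and tends to $\mu gc^{-s}$ in probability. Hence it converges in $L^2$, boundedly.

For the first term, note that $a\,\partial_af_n=S_{K^*}$. Since $K^*$ is bounded, we may differentiate under the expectation, and we get $t\xi_n'(t)=n^{s\gamma}(S_{K^*}-\mathrm ES_{K^*})$ at $a=tn^\gamma$. Here $a^p/n=t^pn^{-2s\gamma}$, so (5) gives

$$\|\xi_n'(t)\|_4\le C(t^{p/2-1}+t^{p-1}).$$

Let $A_{n,t}$ be the event that $t$ lies between $c$ and $\hat c_n$. By the inequalities of Minkowski and Hölder,

$$\|\xi_n(\hat c_n)-\xi_n(c)\|_2\le\Big\|\int_0^\infty|\xi_n'(t)|\,1_{A_{n,t}}\,dt\Big\|_2\le C\int_0^\infty(t^{p/2-1}+t^{p-1})\Pr(A_{n,t})^{1/4}\,dt . \tag{10}$$

Now $\Pr(A_{n,t})\to0$ for $t\ne c$, and $\Pr(A_{n,t})\le C(1+t)^{-8p}$ by Markov's inequality. By dominated convergence, the right side of (10) tends to zero boundedly. This proves (8).

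Since $\xi_n(c)$ has mean zero, (7) and (8) give $\mathrm Ee_n^2\to\kappa Pc^p+\mu^2g^2c^{-2s}$ boundedly. Integration over $X$ gives (9). Q.E.D.

**Remark.** Suppose only that $0<c_-\le\hat c_n\le c_+$ for constants $c_\pm$. Then (6), (7) and (10), with $c=c_-$, give $\|e_n\|_2\le C$ at once. By (12) below, $\mathrm E\Delta^2\le C\overline D_1n^{-2s\gamma}$ for every $n$.

## Appendix B  Proof of theorem 1

Suppose first that $b_n\to b>0$. We shall show that

$$\limsup_{n\to\infty}\,n^{2s\gamma}\,\mathrm E\Delta^2\le\rho\,\overline D_1D_2(b),\qquad \rho=\frac{1+p\gamma}2<1. \tag{11}$$

*The density error.* Differentiating the convolution on the factor $P$, we find

$$\mathrm EP_n=\int\mathbf K(u)P(z-u/\tau_{n,0})\,du,\qquad \mathrm Eg_n=\sum_i\int\mathbf K(u)\,\partial_i^sP(z-u/\tau_{n,i})\,du .$$

These tend boundedly to $P$ and $g$. Moreover $\partial_i^sf_n(z,\tau)=\tau^sS_{\partial_i^s\mathbf K}(z,\tau)$, and both $\tau_{n,0}^p/n$ and $\tau_{n,i}^{2s+p}/n$ $(i\ge1)$ tend to zero. By (5), $P_n\to P$ and $g_n\to g$ boundedly in every $L^q$, $q<\infty$.

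Rule (2) satisfies $\hat c_n^{1/\gamma}\le C(1+g_n^2)$ and $\hat c_n^{-1/\gamma}\le C(1+|P_n|)$. So lemma 1 applies, and $c$ is the minimizer in (1) for $A=\kappa(P+b)$ and $B=\mu^2(g^2+b)$. By (9) and (1),

$$\lim_{n\to\infty}\mathrm E\int_Xe_n^2\,dz\le\tfrac14D_2(b).$$

*The generalization error.* Write $Q_0=Q(\cdot,\alpha_0)$ and $\hat Q=Q(\cdot,\hat\alpha_0)$. Since $\hat I(\hat\alpha_0)\le\hat I(\alpha_0)$, for every realization of the samples we have

$$0\le n^{s\gamma}\Delta\le\int_X(Q_0-\hat Q)\,e_n\,dz . \tag{12}$$

For nonnegative losses $\int_X(Q_0-\hat Q)^2\le2\overline D_1$, so the Cauchy–Schwarz inequality gives (11), even with $1/2$ in place of $\rho$.

For losses of either sign, the same step gives (11) with 1 in place of $\rho$. To reach $\rho$, we use that $Q_0$ is not random. Write $\zeta_n(z)=\xi_n(z,c(z))$. For $z\ne z'$, with $a=c(z)n^\gamma$ and $a'=c(z')n^\gamma$,

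$$\mathrm E\,\zeta_n(z)\zeta_n(z')=n^{-p\gamma}\int a^p\mathbf K(a(z-y))\,a'^p\mathbf K(a'(z'-y))\,P(y)\,dy+o(1).$$

This tends to zero. Indeed, each $y$ is at distance at least $|z-z'|/2$ from one of the two points. Over such $y$, the kernel factor for that point has absolute integral $o(1)$, and the other is $O(n^{p\gamma})$. The covariances are bounded by (7), so integration over $X\times X$ gives $\mathrm E(\int_XQ_0\zeta_n)^2\to0$. By (8) and the sentence after (1),

$$\lim_{n\to\infty}\mathrm E\Big(\int_XQ_0e_n\Big)^2=\Big(\int_XQ_0\,\mu gc^{-s}\Big)^2\le\frac{p\gamma}4\,\overline D_1D_2(b).$$

By (12), $n^{2s\gamma}\Delta^2\le2(\int_XQ_0e_n)^2+2\overline D_1\int_Xe_n^2$. This proves (11), and with it the assertion for constant $b_n$.

*Letting $b_n$ vanish.* We have $D_2>0$. Otherwise $g$ would vanish on the support of $P$, and hence everywhere, whereas $\int z_1^sg\,dz=(-1)^ss!$ by integration by parts. Since $D_2(b)\downarrow D_2$ as $b\downarrow0$, we can fix $b_*>0$ with $\rho D_2(b_*)<D_2$.

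For each $k\ge1$ there is $n_k$ such that (4) holds whenever $n\ge n_k$ and $b_*/k\le b_n\le b_*$. If not, the violating values of $b_n$ would have a subsequence converging in this interval, contrary to (11). Take $n_k$ strictly increasing, and put $\varepsilon_n=b_*/k$ for $n_k\le n<n_{k+1}$. Q.E.D.

## Appendix C  A counterexample for $b_n=1/n$

Take $p=1$, $s=2$, $X=[0,1]$, the standard normal kernel, $\tau_{n,0}=n^{1/5}$, $\tau_{n,1}=n^{1/25}$ and $b_n=1/n$. Let $P$ be a normalized, rescaled translate of $(1-x^2)_+^4$ supported in $X$, so narrow that $P>4$ at an inflection point $z_0$. Put $M=\max P$.

Let $\alpha$ range over the closed intervals $J\subset X$, and define

$$Q(z,J)=M+|J|^{2/3}+|J|^{-1/2}\Big(1_J(z)-\int_JP\Big),$$

with $Q=M$ when $|J|=0$. Then $Q\ge0$, $\overline D_1<\infty$ and $I(J)=M+|J|^{2/3}$. A minimizer $\hat J$ of $\hat I$ exists by continuity in the endpoints, and $\Delta=|\hat J|^{2/3}$.

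Let $F_n$ and $F$ be the empirical and true distribution functions. Integration by parts, as in [8], gives for all $a>0$ and $0\le j\le3$

$$\sup_z|\partial^jf_n(z,a)-\mathrm E\,\partial^jf_n(z,a)|\le Ca^{j+1}\sup|F_n-F| . \tag{13}$$

By Kolmogorov's theorem, $\sqrt n\sup|F_n-F|$ is bounded in probability. Hence $P_n\to P$, $g_n\to P''$ and $g_n'\to P'''$ uniformly in probability. The following two facts therefore hold with probability tending to one.

1. The function $g_n$ has a zero near $z_0$, and its slope is bounded by a constant. So for a constant $\delta>0$ there is an interval $J_n$ of length $\delta n^{-1/2}$ on which $g_n^2\le1/n$, $P_n\ge1$ and $P\ge4$. There (2) gives $\hat c_nn^{1/5}\le(4\sqrt\pi)^{1/5}<2$, so $\hat P<2K(0)<1$.
2. The mass $w=\int_X\hat P$ is at least $1/2$. To see this, take a compact set of probability greater than $1/2$ on which $PP''\ne0$. On it $\hat c_n$ stays between positive constants, so $\hat P\to P$ uniformly in probability by (6) and (13). Elsewhere $\hat P\ge0$.

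For every nondegenerate $J$,

$$\hat I(J)-wM=w|J|^{2/3}+|J|^{-1/2}\int_J(\hat P-wP)\ \ge\ -wM|J|^{1/2}.$$

On $J_n$ we have $\hat P-wP\le-2w$, so $\hat I(J_n)-wM\le-w|J_n|^{1/2}$. Since $\hat I(\hat J)\le\hat I(J_n)$, it follows that $|\hat J|\ge|J_n|/M^2$. Thus for large $n$, $\mathrm E\Delta^2$ is at least a positive multiple of $n^{-2/3}$, which is not $O(n^{-4/5})$.
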